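\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Resp}{\mathcal{G}}
\newcommand{\rmax}{r_{\max}}

\title{Monotonicity and Resilience of the Whole Posterior\\ in Generalized Bradley-Terry Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scores inferred from paired comparisons are often used together with their uncertainty. For generalized Bradley-Terry (GBT) models, Fageot, Farhadkhani, Hoang and Villemaud proved that the maximum a posteriori (MAP) is monotone in the comparisons and Lipschitz-resilient to their modification. Later work extended these guarantees to correlated Gaussian priors, still for the MAP only. We prove them for the entire posterior distribution. Our main result is a transfer theorem: for any Gaussian prior, the posteriors before and after a change of the data can be coupled so that, almost surely, the samples differ by a displacement of the same form as that of the MAP. It follows that the MAP is monotone on all datasets if and only if the posterior law of each score is monotone in the likelihood ratio order, and that both properties reduce to finitely many inequalities on the prior covariance. We also obtain the optimal resilience constant, for the MAP and for the posterior, in every norm and for every Gaussian prior. The proof rests on a maximum principle for an optimal transport problem whose cost is built from the compared pairs.
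\end{abstract}

\section{Introduction}

Players, videos and language models are routinely scored from the outcomes of comparisons. When an alternative has been compared only a few times, its most likely score says little, and decisions are better based on its posterior law. A leaderboard may sort alternatives by a lower credible bound. A recommender may draw scores from the posterior and display the winner. An analyst may report the probability that a team is among the best ten.

Such outputs should treat the alternatives fairly. A better result should never hurt, and a single comparison should have a limited effect. For generalized Bradley-Terry (GBT) models, \citet{gbt} established both properties for the maximum a posteriori (MAP). Their monotonicity proof uses the fact that the derivative of the MAP with respect to the data is an inverse Hessian with an explicit structure. The derivative of the posterior mean is instead the covariance matrix of a non-Gaussian law, which has no closed form. Quantiles are more delicate still, since a surprising victory can raise both the score of the winner and the uncertainty about it.

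\subsection{Contributions}

Our main result is a \emph{transfer theorem} (Theorem~\ref{thm:transfer}). When the data change, the MAP moves by $Nq$, where $q$ is a gradient of the log-likelihood ratio and $N$ belongs to a set of matrices determined by the prior. We construct a coupling of the two posteriors under which the \emph{samples} move by a vector of this same form, with probability one. The theorem is exact and non-asymptotic. It holds for every Gaussian prior and at every temperature, the MAP being the case of temperature zero.

We use it to strengthen both main theorems of \citet{gbt}. First, we prove \emph{monotonicity of the posterior} in the likelihood ratio order, and hence of all its quantiles, under a condition on the prior which is necessary and sufficient (Theorem~\ref{thm:monotone}). The condition covers every Gaussian prior for which the MAP is monotone, including the good embeddings of \citet{linear}.

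Second, we prove \emph{Lipschitz-resilience of the posterior}, with the optimal constant for every Gaussian prior and every seminorm (Theorem~\ref{thm:resilient}). For the independent prior and the $\ell_p$ norm, the constant is $2^{1+1/p}\rmax\sigma^2$. At $p=2$, this is half of the constant obtained for the MAP by \citet{gbt}. A single coupling realizes monotonicity and all the resilience bounds.

Finally, \citet{gbt} ask which models are at once convex, monotone and resilient. We answer this question for strictly convex losses of the score difference, under a non-degeneracy assumption (Proposition~\ref{prop:classification}).

\subsection{Related Works}

GBT models extend the model of \citet{bt} to non-binary comparisons. \citet{npp} proved monotonicity of the maximum likelihood estimator for a class of binary models. \citet{linear} added embeddings and diffusion priors to GBT models, and showed that the MAP is monotone for what they call good embeddings. \citet{align} study weaker forms of monotonicity for nonlinear scores, and \citet{scora} prove pairwise monotonicity and Lipschitz-resilience in the presence of embeddings and ratings. All these results concern point estimators. Posterior laws are central to rating systems \citep{glicko,trueskill}, but we are not aware of such guarantees having been stated for them.

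The classical route to stochastic monotonicity is total positivity \citep{holley,kr}. After a change of coordinates, it can be used to obtain our monotonicity statements for the independent prior. It requires a lattice condition on the density, which our theorem does not need; see Section~\ref{sec:obtuse}.

Concerning resilience, \citet{kmp} show that a $\kappa$-strongly log-concave law and an $L$-log-Lipschitz perturbation of it can be coupled within Euclidean distance $L/\kappa$, and they give anisotropic refinements. This implies the case $p=2$ of our upper bound for the independent prior. Their results bound the length of the displacement, whereas monotonicity requires control of its direction.

Our proof borrows two ideas from optimal transport. \citet{cps} bound a displacement through a maximum principle for the Monge-Amp\`ere equation. \citet{dmr} compare Kantorovich potentials with their translates, in order to extend the five gradients inequality of \citet{dmsv} to general costs. What we add is the choice of a cost and of a convex set such that confining the gradient of the cost to the set reproduces the optimality conditions of the MAP.

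\subsection{Outline}

Section~\ref{sec:model} defines the models and their posteriors, and Section~\ref{sec:transfer} states the transfer theorem. Sections~\ref{sec:monotone} and~\ref{sec:resilient} derive monotonicity and Lipschitz-resilience. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Generalized Bradley-Terry Models and Their Posteriors}\label{sec:model}

This section recalls the GBT models, places the MAP and the posterior in one family, and introduces the matrices that govern their response to the data.

\subsection{The Setting}

There are $A\geq2$ alternatives, with scores $\theta\in\R^A$. We write $e_a$ for the canonical vectors, $e_{ab}=e_a-e_b$ and $\theta_{ab}=\theta_a-\theta_b$. The Euclidean norm is $|\cdot|$.

A \emph{root law} $f$ is a symmetric probability law on $\R$, not concentrated at $0$, with finite exponential moments. Let $\mathcal R$ be its closed support and $\rmax=\sup\mathcal R$. Its cumulant-generating function $\Phi(t)=\log\int \mathrm e^{rt}f(\mathrm dr)$ is smooth, even and strictly convex, with $\Phi(0)=0$. If $\rmax<\infty$, then $\Phi'$ is an increasing bijection from $\R$ onto $(-\rmax,\rmax)$ \citep[Theorem~1]{gbt}.

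A \emph{comparison} is a triple $(a,b,r)$ with $a\neq b$ and $r\in\mathcal R$. It is identified with $(b,a,-r)$, and a positive $r$ favors $a$. A \emph{dataset} $D$ is a finite multiset of comparisons. As in \citet{linear}, a pair may be compared several times. Up to a constant, the negative log-likelihood of the GBT model is
\begin{equation}\label{eq:energy}
\En_D(\theta)=\sum_{(a,b,r)\in D}\ell_r(\theta_{ab}),\qquad \ell_r(t)=\Phi(t)-rt,
\end{equation}
where each comparison is counted once.

\subsection{Posteriors and the MAP}

The prior is $\mathcal N(0,\Sigma)$, where $\Sigma$ is any positive semidefinite matrix, and we set $S=\Sigma^{1/2}$. The prior of \citet{gbt} is $\Sigma=\sigma^2I$. Singular matrices arise from low-dimensional embeddings.

\begin{definition}
Let $\En:\R^A\to\R$ be convex and $U(z)=\frac12|z|^2+\En(Sz)$. For $T>0$, let $\mu^T_\En$ be the law of $SZ$, where $Z$ has a density proportional to $\mathrm e^{-U/T}$. Let $\mu^0_\En$ be the point mass at $Sz^*$, where $z^*$ minimizes $U$. We call $\mu^T_D=\mu^T_{\En_D}$ the \emph{posterior at temperature $T$}, and denote its mean by $\bar\theta(D)$.
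\end{definition}

Thus $\mu^1_D$ is the Bayesian posterior, and $\mu^0_D$ is the point mass at the MAP.

\subsection{Response Matrices}

Given directions $u=(u_1,\dots,u_m)$ in $\R^A$, let $\Resp_u$ be the closure of the set of matrices
\begin{equation}\label{eq:response}
N_Y=S(I+SYS)^{-1}S=(I+\Sigma Y)^{-1}\Sigma,\qquad Y=\sum_{i=1}^m w_iu_iu_i^\top,\quad w_i\geq0 .
\end{equation}
This set is compact. We write $\Resp$ when the directions are all the $e_{ab}$, so that $Y$ ranges over the weighted graph Laplacians. If $\Sigma$ is invertible, then $N_Y=(\Sigma^{-1}+Y)^{-1}$, and every inverse Hessian of a negative log-posterior has this form.

For a partition $\pi$ of the alternatives, let $V_\pi$ be the space of vectors $z$ such that $Sz$ is constant on each block. Let $P_\pi$ be the orthogonal projection onto $V_\pi$, and set
\[
\Sigma_\pi=SP_\pi S .
\]
This is the covariance of the prior conditioned on equal scores within each block.

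\begin{proposition}\label{prop:hull}
The set $\Resp$ contains all the matrices $\Sigma_\pi$ and is contained in their convex hull.
\end{proposition}

This is a version of a classical fact on weighted least squares \citep{bental}.

\section{Transfer from the MAP to the Posterior}\label{sec:transfer}

We state the main theorem for arbitrary directions and convex losses. This generality is needed for the likelihood ratio order. It also covers log-concave generalized linear models, such as Bayesian logistic regression.

\subsection{The Transfer Theorem}

\begin{theorem}\label{thm:transfer}
Let $\En(\theta)=\sum_{i=1}^mF_i(u_i^\top\theta)$, where each $F_i:\R\to\R$ is convex and $C^1$. Let $G:\R^A\to\R$ be a $C^1$ function such that $\En-G$ is convex. Assume that $\nabla G$ is uniformly continuous and takes its values in a compact convex set $Q$. Then, for every $\Sigma$ and every $T\geq0$, there is a coupling of $\Theta\sim\mu^T_\En$ and $\Theta'\sim\mu^T_{\En-G}$ such that, almost surely,
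\begin{equation}\label{eq:transfer}
\Theta'-\Theta\ \in\ \Resp_uQ=\{Nq:\ N\in\Resp_u,\ q\in Q\}.
\end{equation}
\end{theorem}

The set $\Resp_uQ$ depends neither on the temperature nor on the losses $F_i$.

Here is the idea of the proof, with $v_i=Su_i$. At $T=0$, subtracting the two first-order conditions shows that the displacement $\delta$ of the minimizer satisfies
\begin{equation}\label{eq:signs}
\delta+\sum_i\alpha_iv_i=Sq,\qquad q\in Q,\qquad \alpha_i\,v_i^\top\delta\geq0\ \text{ for all } i,
\end{equation}
which implies $S\delta\in\Resp_uQ$. Posterior samples satisfy no first-order condition. We couple them by optimal transport, for a smoothed version of the cost $\frac12|\delta|^2+K\sum_i|v_i^\top\delta|$ with $K$ large. A maximum principle shows that, on the optimal plan, the gradient of the cost stays in $SQ+K\sum_i[-v_i,v_i]$. When the smoothing is removed, this inclusion becomes \eqref{eq:signs}.

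\subsection{Application to Datasets}

An \emph{edit} changes the value of a comparison $(a,b,r)$ to $r'$, adds a comparison $(a,b,r)$, or removes one. It subtracts from $\En_D$ a function $g(\theta_{ab})$ whose derivative is, respectively,
\begin{equation}\label{eq:edits}
g'=r'-r,\qquad g'=r-\Phi',\qquad g'=\Phi'-r .
\end{equation}
For two datasets $D,D'$, let $Q(D,D')$ be the closed convex hull of the range of $\nabla(\En_D-\En_{D'})$. A bounded, monotone and continuous function on $\R$ is uniformly continuous. Theorem~\ref{thm:transfer} therefore applies if $\rmax<\infty$, and also if $D$ and $D'$ differ only by changes of values. It yields $\Theta\sim\mu^T_D$ and $\Theta'\sim\mu^T_{D'}$ with
\begin{equation}\label{eq:datasets}
\Theta'-\Theta\in\Resp\,Q(D,D')\quad\text{almost surely.}
\end{equation}
We call such a pair a \emph{transfer coupling} of $D$ and $D'$.

\section{Monotonicity of Posterior Scores}\label{sec:monotone}

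We now determine when better comparisons lead to a better posterior.

\subsection{Partial Orders over Datasets and Laws}

We use the order of \citet{linear}, which extends that of \citet{gbt}.

\begin{definition}
We write $D\preceq_aD'$ if $D'$ is obtained from $D$ by finitely many edits of two kinds: replacing some $(a,b,r)$ by $(a,b,r')$ with $r'>r$, and, if $\rmax<\infty$, adding some $(a,b,\rmax)$.
\end{definition}

A law on $\R$ is larger than another in the \emph{stochastic order} if all its quantiles are at least as large. A positive density $\rho_1$ is larger than $\rho_0$ in the \emph{likelihood ratio order} if $\rho_1/\rho_0$ is nondecreasing. The second order implies the first.

\subsection{Monotonicity of GBT Posteriors}

The next theorem treats any linear statistic $h^\top\theta$. The choice $h=e_a$ gives the score of $a$, and $h=e_{ac}$ gives its margin over $c$.

\begin{theorem}\label{thm:monotone}
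Fix a root law, a covariance $\Sigma$, a temperature $T\geq0$, an alternative $a$ and a vector $h\in\R^A$. The following are equivalent.
\begin{enumerate}
\item[(i)] $h^\top\Sigma_\pi e_{ab}\geq0$ for every partition $\pi$ and every $b\neq a$.
\item[(ii)] Whenever $D\preceq_aD'$, we have $h^\top\bar\theta(D)\leq h^\top\bar\theta(D')$.
\item[(iii)] Whenever $D\preceq_aD'$, the law of $h^\top\theta$ is stochastically larger under $\mu^T_{D'}$ than under $\mu^T_D$.
\end{enumerate}
If $T>0$ and $h^\top\Sigma h>0$, they are also equivalent to:
\begin{enumerate}
\item[(iv)] Statement (iii) holds for the likelihood ratio order.
\end{enumerate}
Moreover, if $D\preceq_aD'$, then a transfer coupling almost surely satisfies $h^\top\Theta\leq h^\top\Theta'$ simultaneously for all $h$ that satisfy (i).
\end{theorem}

Condition (i) involves neither $T$ nor the root law. Consequently, if the MAP is monotone for one root law, then the whole posterior is monotone for every root law. In particular, the theorem applies to the most general class of \citet{linear}.

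That class is defined as follows. An embedding $x\in\R^{d\times A}$, with Gram matrix $X=x^\top x$, is \emph{good} if $e_a^\top(I+XY)^{-1}Xe_{ab}\geq0$ for all $a,b$ and all Laplacians $Y$. The scores are $\theta=x^\top\beta$, where $\beta$ is a centered Gaussian vector with precision $\sigma^{-2}I+xLx^\top$ and $L$ is a Laplacian. Theorem~3 of \citet{linear} states that the MAP is then monotone.

\begin{corollary}\label{cor:good}
For every good embedding, every $\sigma>0$, every Laplacian $L$ and every root law, condition (i) holds for all $a$ with $h=e_a$. Hence the posterior mean and all posterior quantiles of $\theta_a$ are nondecreasing along $\preceq_a$.
\end{corollary}

\section{Lipschitz-Resilience of Posterior Scores}\label{sec:resilient}

We turn to the size of the effect of an edit.

\subsection{Lipschitz-Resilience of a Distribution}

Let $\Delta(D,D')$ be the least number of edits that transform $D$ into $D'$.

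\begin{definition}
The map $D\mapsto\mu^T_D$ is \emph{$L$-Lipschitz-resilient} for a seminorm $\|\cdot\|$ if, for all $D,D'$, there is a coupling of $\Theta\sim\mu^T_D$ and $\Theta'\sim\mu^T_{D'}$ with $\|\Theta'-\Theta\|\leq L\,\Delta(D,D')$ almost surely.
\end{definition}

At $T=0$ and for the Euclidean norm, this is the definition of \citet{gbt}. For $T>0$, it is a bound in the $\infty$-Wasserstein distance. It implies that the mean and every quantile of any $1$-Lipschitz statistic move by at most $L\,\Delta(D,D')$.

\subsection{The Optimal Guarantee}

\begin{theorem}\label{thm:resilient}
Assume that $\rmax<\infty$. For every $\Sigma$ and every $T\geq0$, a transfer coupling almost surely satisfies, for all seminorms simultaneously,
\begin{equation}\label{eq:resilient}
\|\Theta'-\Theta\|\leq L^*\Delta(D,D'),\qquad L^*=2\rmax\max_{\pi,\ a\neq b}\|\Sigma_\pi e_{ab}\| .
\end{equation}
For each $\Sigma$, each $T$ and each seminorm, $L^*$ is the smallest Lipschitz-resilience constant that is valid for all root laws with the given $\rmax$.
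\end{theorem}

For $\Sigma=\sigma^2x^\top x$ and the Euclidean norm, the inequality $|SP_\pi Se_{ab}|\leq\|S\|_{\rm op}|Se_{ab}|$ gives
\[
L^*\leq2\rmax\sigma^2\|x\|_{\rm op}\max_{a,b}|x_a-x_b| .
\]
The bound of \citet[Proposition~3.6]{scora} for the MAP is at least $4\rmax\sigma^2\|x\|_{\rm op}\max_a|x_a|$.

\textit{Remark.} Theorem~\ref{thm:transfer} lets each comparison have its own root law. The bound \eqref{eq:resilient}, with the largest $\rmax$, and the sufficiency of condition (i) therefore also hold for the model of \citet{scora}, where a rating is a comparison with one additional alternative.

\section{Examples}\label{sec:examples}

\subsection{The Independent Prior}

For $\Sigma=\sigma^2I$, the projection $P_\pi$ averages over blocks. If $\pi(a)$ denotes the block of $a$, then
\begin{equation}\label{eq:blocks}
\Sigma_\pi e_{ab}=\sigma^2\left(\frac{\mathbf 1_{\pi(a)}}{|\pi(a)|}-\frac{\mathbf 1_{\pi(b)}}{|\pi(b)|}\right).
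\end{equation}

\begin{proposition}\label{prop:iid}
Let $\Sigma=\sigma^2I$ and $T\geq0$, and let $(\Theta,\Theta')$ be a transfer coupling of $D$ and $D'$.
\begin{enumerate}
\item[(a)] If $D\preceq_aD'$, then almost surely $\Theta'_a\geq\Theta_a$ and $\Theta'_{ac}\geq\Theta_{ac}$ for all $c$. If also $D\neq D'$, the mean and every quantile of the score of $a$ increase strictly.
\item[(b)] If $\rmax<\infty$, then almost surely $\|\Theta'-\Theta\|_p\leq2^{1+1/p}\rmax\sigma^2\Delta(D,D')$ for all $p\in[1,\infty]$.
\item[(c)] For each fixed bounded root law, each $T$ and each $p$, no smaller resilience constant is valid for all $A$, even if every pair is compared at most once.
\end{enumerate}
\end{proposition}

The case $T=0$ contains Theorems~2 and~3 of \citet{gbt}. For $T=1$, part (a) shows that the posterior probability that $a$ is among the best $k$ alternatives is nondecreasing along $\preceq_a$, for every $k$. In particular, winning never lowers the chance of being selected by posterior sampling. By part (b), an edit moves each quantile of each score by at most $2\rmax\sigma^2$.

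\subsection{A Prior with Negatively Correlated Margins}\label{sec:obtuse}

For the independent prior, the posterior is totally positive in the coordinates $(\theta_a,(\theta_{ac})_{c\neq a})$. This can fail for monotone priors. Take the embedding $x_1=(0,2)$, $x_2=(-4,-1)$, $x_3=(4,-1)$, so that
\[
\Sigma=x^\top x=\begin{pmatrix}4&-2&-2\\-2&17&-15\\-2&-15&17\end{pmatrix}.
\]
Condition (i) holds for every $a$ with $h=e_a$. Indeed, for the partition into singletons it reads $\Sigma_{aa}\geq\Sigma_{ab}$. If $a$ and $b$ share a block, then $\Sigma_\pi e_{ab}=0$. If $\pi$ has two blocks and separates $a$ from $b$, then $\theta_a=\frac13|\pi(b)|\theta_{ab}$ under the conditioned prior, because the scores sum to zero.

Each posterior score is thus monotone. However, $e_{13}^\top\Sigma e_{12}=-7$. The margins of alternative $1$ are negatively correlated, so they are not totally positive, and by Theorem~\ref{thm:monotone} they are not monotone.

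\subsection{Beyond GBT Losses}

A \emph{convex comparison model} consists of a symmetric set $\mathcal R\subset\R$ and strictly convex $C^1$ losses $(\ell_r)_{r\in\mathcal R}$, with $\ell_{-r}(-t)=\ell_r(t)$, to be used in \eqref{eq:energy}. It is \emph{non-degenerate} if, for every $t$, there are $r,s\in\mathcal R$ with $\ell_r'(t)<0<\ell_s'(t)$. For a regular likelihood, this holds whenever the Fisher information is positive.

\begin{proposition}\label{prop:classification}
Consider a non-degenerate convex comparison model, with $\Sigma=\sigma^2I$ and $A\geq3$. The following are equivalent.
\begin{enumerate}
\item[(a)] The MAP is Lipschitz-resilient for the Euclidean norm, and raising the value of a comparison $(a,b,r)$ never lowers the MAP score of $a$.
\item[(b)] The map $r\mapsto\ell_r'(t)$ is nonincreasing for every $t$, and $\omega=\sup_{r,s,t}|\ell_r'(t)-\ell_s'(t)|$ is finite.
\end{enumerate}
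In that case, for every $T\geq0$, the posterior is $2^{1/p}\omega\sigma^2$-Lipschitz-resilient for $\|\cdot\|_p$, and raising a comparison of $a$ stochastically increases its score and its margins.
\end{proposition}

GBT models have $\omega=2\rmax$. Another example is the ordinal logistic model with a tie threshold $\tau>0$, for which $\ell_{\pm1}(t)=\log(1+\mathrm e^{\tau\mp t})$ and $\ell_0=\ell_1+\ell_{-1}$ up to a constant.

\section{Conclusion and Future Perspective}\label{sec:conclusion}

For GBT models with a Gaussian prior, the posterior is monotone for exactly the same priors as the MAP, and it is Lipschitz-resilient with the same optimal constant. Both facts come from one coupling, under which posterior samples move as minimizers do.

Several questions remain. Our coupling depends on the pair of datasets, and we do not know whether one random seed can serve all datasets at once. Our results concern exact posteriors, and do not cover the Gaussian approximations used by many rating systems. Finally, condition (i) ranges over all partitions, and we leave open the complexity of checking it.

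\appendix
\begin{center}{\LARGE Appendix}\end{center}

Throughout, $v_i=Su_i$ and $H(w)=I+\sum_iw_iv_iv_i^\top$, so that the matrices in \eqref{eq:response} are the $SH(w)^{-1}S$.

\section{Proof of Proposition~\ref{prop:hull}}

Fix all weights except $w_i$, and let $C$ be the value of $H(w)^{-1}$ at $w_i=0$. By the Sherman-Morrison formula,
\begin{equation}\label{eq:sm}
H(w)^{-1}=C-\frac{w_i}{1+w_iv_i^\top Cv_i}\,Cv_iv_i^\top C .
\end{equation}
As $w_i$ increases, this matrix moves monotonically along a segment. Treating one weight at a time, we see that for $w\in[0,n]^m$ the matrix $H(w)^{-1}$ is a convex combination of the matrices $H(n\mathbf 1_J)^{-1}$, $J\subset\{1,\dots,m\}$.

As $n\to\infty$, $H(n\mathbf 1_J)^{-1}$ tends to the orthogonal projection onto $\{v_i:i\in J\}^\perp$. When the directions are the $e_{ab}$, this projection is $P_\pi$, where $\pi$ consists of the connected components of the edge set $J$. Every partition arises in this way, so $\Sigma_\pi\in\Resp$. For fixed $w$, take a subsequence of $n$ along which the coefficients of the convex combination converge. This shows that $SH(w)^{-1}S$ lies in the convex hull of the $\Sigma_\pi$, which is closed. \qed

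\section{Proof of Theorem~\ref{thm:transfer}}

We need two lemmas. The first converts sign conditions into response matrices.

\begin{lemma}\label{lem:signs}
If $\delta$, $\alpha$ and $q$ satisfy \eqref{eq:signs}, then $S\delta=Nq$ for some $N\in\Resp_u$.
\end{lemma}

\begin{proof}
Let $J=\{i:v_i^\top\delta=0\}$. Set $w_i=\alpha_i/(v_i^\top\delta)\geq0$ for $i\notin J$ and $w_i=n$ for $i\in J$, and write $H_n=H(w)$. Then $H_n\delta=Sq-\sum_{i\in J}\alpha_iv_i$. For $i\in J$, the vector $\zeta=H_n^{-1}v_i$ satisfies
\[
|\zeta|^2+n(v_i^\top\zeta)^2\leq\zeta^\top H_n\zeta=v_i^\top\zeta ,
\]
so that $|\zeta|^2\leq1/(4n)$. Hence $S\delta=\lim_nSH_n^{-1}Sq$, and any limit point $N$ of $SH_n^{-1}S$ is suitable.
\end{proof}

The second lemma is a maximum principle for optimal transport. It requires no regularity of the optimal plan.

\begin{lemma}\label{lem:max}
Let $T>0$. For $j=0,1$, let $\nu_j$ be a probability law on $\R^A$ with a finite first moment and a density proportional to $\mathrm e^{-U_j/T}$, where $\nabla U_j$ is uniformly continuous. Let $c:\R^A\to[0,\infty)$ have a bounded and uniformly continuous gradient. Then there is a coupling $(Z_0,Z_1)$ of $\nu_0$ and $\nu_1$, concentrated on a set $\Gamma$, with the following property. For every unit vector $\xi$ and every $\varepsilon>0$, some $(z_0,z_1)\in\Gamma$ satisfies
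\begin{equation}\label{eq:max}
\xi^\top\nabla c(z_1-z_0)\geq M_\xi-\varepsilon
\qquad\text{and}\qquad
\xi^\top\big(\nabla U_1(z_1)-\nabla U_0(z_0)\big)\leq\varepsilon,
\end{equation}
where $M_\xi=\sup\{\xi^\top\nabla c(y_1-y_0):(y_0,y_1)\in\Gamma\}$.
\end{lemma}

\begin{proof}
The cost $c(z_1-z_0)$ is continuous, nonnegative, and bounded by the sum of an integrable function of $z_0$ and an integrable function of $z_1$. Kantorovich duality \citep[Theorem~5.10]{villani} gives an optimal coupling $(Z_0,Z_1)$ and functions $\psi_0,\psi_1$, which are $c$-transforms of each other, such that
\begin{equation}\label{eq:dual}
\psi_1(z_1)-\psi_0(z_0)\leq c(z_1-z_0)\qquad\text{for all }z_0,z_1,
\end{equation}
with equality almost surely at $(Z_0,Z_1)$. Since $c$ is Lipschitz, these $c$-transforms are finite and Lipschitz.

Let $\Gamma$ be the set of pairs at which equality holds and $\psi_1$ is differentiable at $z_1$. It has probability one by Rademacher's theorem. On $\Gamma$, the point $z_1$ minimizes $c(\cdot-z_0)-\psi_1$, so that $\nabla\psi_1(z_1)=\nabla c(z_1-z_0)$.

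Fix $\xi$ and $\varepsilon$. For $t>0$, define the open sets
\[
O_j=\{z:\ \psi_j(z+t\xi)-\psi_j(z)>t(M_\xi-\varepsilon/2)\},\qquad j=0,1.
\]
Some point of $\Gamma$ has $\xi^\top\nabla\psi_1(z_1)>M_\xi-\varepsilon/2$. Thus $O_1$ is nonempty for all small $t$, and then $\nu_1(O_1)>0$. By uniform continuity of the gradients, we may fix $t$ so small that, in addition,
\begin{equation}\label{eq:taylor}
|W(z+t\xi)-W(z)-t\,\xi^\top\nabla W(z)|\leq t\varepsilon/2\qquad\text{for all }z\text{ and all }W\in\{c,U_0,U_1\}.
\end{equation}

Let $(z_0,z_1)\in\Gamma$. Translating both points by $\pm t\xi$ leaves the cost unchanged, so \eqref{eq:dual} gives
\begin{align*}
\psi_1(z_1+t\xi)-\psi_1(z_1)&\leq\psi_0(z_0+t\xi)-\psi_0(z_0),\\
\psi_0(z_0)-\psi_0(z_0-t\xi)&\leq\psi_1(z_1)-\psi_1(z_1-t\xi).
\end{align*}
By the first line, $z_1\in O_1$ implies $z_0\in O_0$. By the second, $z_0\in O_0+t\xi$ implies $z_1\in O_1+t\xi$.

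Let $R_j(z)=\exp\big((U_j(z)-U_j(z+t\xi))/T\big)$. A change of variables gives $\nu_j(O_j+t\xi)=\E[\mathbf 1_{O_j}(Z_j)R_j(Z_j)]$. The two implications then yield
\[
\E[\mathbf 1_{O_1}(Z_1)R_0(Z_0)]\ \leq\ \nu_0(O_0+t\xi)\ \leq\ \nu_1(O_1+t\xi)\ =\ \E[\mathbf 1_{O_1}(Z_1)R_1(Z_1)] .
\]
These quantities are finite and $\nu_1(O_1)>0$. Hence some $(z_0,z_1)\in\Gamma$ with $z_1\in O_1$ satisfies $R_0(z_0)\leq R_1(z_1)$, that is,
\[
U_1(z_1+t\xi)-U_1(z_1)\leq U_0(z_0+t\xi)-U_0(z_0).
\]
At the same pair, \eqref{eq:dual} gives
\[
c(z_1-z_0+t\xi)-c(z_1-z_0)\geq\psi_1(z_1+t\xi)-\psi_1(z_1)>t(M_\xi-\varepsilon/2).
\]
Applying \eqref{eq:taylor} to the last two displays proves \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Set
\[
U_0(z)=\tfrac12|z|^2+\sum_iF_i(v_i^\top z),\qquad U_1(z)=U_0(z)-G(Sz).
\]
For any $z_0,z_1$, write $\delta=z_1-z_0$ and $d_i=F_i'(v_i^\top z_1)-F_i'(v_i^\top z_0)$. Then
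\begin{equation}\label{eq:graddiff}
\nabla U_1(z_1)-\nabla U_0(z_0)=\delta+\sum_id_iv_i-S\nabla G(Sz_1),
\end{equation}
and $d_i\,v_i^\top\delta\geq0$ by convexity. If $T=0$, take for $z_0,z_1$ the two minimizers. Then \eqref{eq:signs} holds with $\alpha_i=d_i$, and Lemma~\ref{lem:signs} concludes.

From now on $T>0$, and the convexity of $U_1$ is not used. Let $\nu_j$ have a density proportional to $\mathrm e^{-U_j/T}$. Both laws have Gaussian tails, since the $F_i$ have affine minorants and $G$ is Lipschitz. We must couple them so that $S(Z_1-Z_0)\in\Resp_uQ$. In Steps~1 to~3, we assume that $|F_i'|\leq K/2$ for some $K>0$ and all $i$. The $F_i'$, and hence the $\nabla U_j$, are then uniformly continuous.

\medskip\noindent\emph{Step 1: the cost.}
Define the compact convex set
\[
\mathcal P=SQ+K\sum_i[-v_i,v_i],
\]
and fix $B>B_0=\max_{q\in Q}|Sq|+2K\sum_i|v_i|$. Let $\Pi$ be the Euclidean projection onto the centered ball of radius $B$. For $\eta>0$, let $\chi_\eta(t)=\max(-1,\min(1,t/\eta))$. Define $c$ by $c(0)=0$ and
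\begin{equation}\label{eq:cost}
\nabla c(\delta)=\Pi(\delta)+K\sum_i\chi_\eta(v_i^\top\delta)\,v_i .
\end{equation}
This is a sum of Huber functions. It is nonnegative, and its gradient is bounded and Lipschitz. Let $\Gamma$ be given by Lemma~\ref{lem:max}.

\medskip\noindent\emph{Step 2: $\nabla c(z_1-z_0)\in\mathcal P$ on $\Gamma$.}
Let $\mathcal K$ be the closure of $\{\nabla c(z_1-z_0):(z_0,z_1)\in\Gamma\}$, which is compact. Suppose that $\Lambda=\max_{y\in\mathcal K}\operatorname{dist}(y,\mathcal P)$ is positive. Take a maximizer, and let $\xi$ be the unit vector pointing to it from its projection on $\mathcal P$. Put
\[
M_0=\max_{y\in\mathcal P}\xi^\top y=\max_{q\in Q}\xi^\top Sq+K\sum_i|\xi^\top v_i| .
\]
The maximizer satisfies $\xi^\top y=M_0+\Lambda$, and every point of $\mathcal K$ is within distance $\Lambda$ of $\mathcal P$. Therefore $M_\xi=M_0+\Lambda$. Choose $0<\varepsilon<\Lambda/2$ with $B_0+\sqrt{2\Lambda\varepsilon}<B$. Let $(z_0,z_1)\in\Gamma$ satisfy \eqref{eq:max}, and let $\delta=z_1-z_0$.

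We first check that
\begin{equation}\label{eq:trunc}
\xi^\top\delta\geq\xi^\top\Pi(\delta).
\end{equation}
This is an equality if $|\delta|\leq B$, so assume $|\delta|>B$. Write $\nabla c(\delta)=y+\zeta$ with $y\in\mathcal P$ and $|\zeta|\leq\Lambda$. By \eqref{eq:max}, $\xi^\top\zeta\geq\Lambda-\varepsilon$, so $|\zeta-\Lambda\xi|^2\leq2\Lambda\varepsilon$. By \eqref{eq:cost},
\[
|\Pi(\delta)-\Lambda\xi|\leq B_0+\sqrt{2\Lambda\varepsilon}<B=|\Pi(\delta)| .
\]
This forces $\xi^\top\Pi(\delta)>0$. Since $\delta=(|\delta|/B)\,\Pi(\delta)$, we obtain \eqref{eq:trunc}.

Next, according to the sign of $v_i^\top\delta$, the numbers $d_i$ and $K\chi_\eta(v_i^\top\delta)$ either both lie in $[0,K]$ or both lie in $[-K,0]$. They thus differ by at most $K$. Combining \eqref{eq:max}, \eqref{eq:graddiff}, \eqref{eq:trunc} and \eqref{eq:cost}, we get
\begin{align*}
\varepsilon&\geq\xi^\top\big(\nabla U_1(z_1)-\nabla U_0(z_0)\big)\\
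&\geq\xi^\top\nabla c(\delta)+\sum_i\big(d_i-K\chi_\eta(v_i^\top\delta)\big)\,\xi^\top v_i-\xi^\top S\nabla G(Sz_1)\\
&\geq(M_0+\Lambda-\varepsilon)-K\sum_i|\xi^\top v_i|-\max_{q\in Q}\xi^\top Sq\ =\ \Lambda-\varepsilon .
\end{align*}
This contradicts $\varepsilon<\Lambda/2$. Hence $\Lambda=0$.

\medskip\noindent\emph{Step 3: removing the smoothing.}
By Step~2, for each $(z_0,z_1)\in\Gamma$ there are $q\in Q$ and $s_i\in[-1,1]$ such that
\[
\Pi(\delta)+\sum_i\alpha_iv_i=Sq,\qquad\alpha_i=K\big(\chi_\eta(v_i^\top\delta)-s_i\big)\in[-2K,2K].
\]
In particular $|\Pi(\delta)|\leq B_0<B$, so $\Pi(\delta)=\delta$. If $|v_i^\top\delta|\geq\eta$, then $\chi_\eta(v_i^\top\delta)$ is the sign of $v_i^\top\delta$, and $\alpha_i\,v_i^\top\delta\geq0$. Otherwise, $\alpha_i\,v_i^\top\delta\geq-2K\eta$. Thus $Z_1-Z_0$ lies almost surely in the compact set
\[
\mathcal Z_\eta=\Big\{\delta:\ \exists\,q\in Q,\ \alpha\in[-2K,2K]^m,\quad \delta+\sum_i\alpha_iv_i=Sq,\quad \alpha_i\,v_i^\top\delta\geq-2K\eta\ \ \forall i\Big\}.
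\]
As $\eta\downarrow0$, these sets decrease, and their intersection is $\mathcal Z_0$ by compactness. The couplings have fixed marginals, so they converge weakly along some sequence $\eta\downarrow0$. By the portmanteau theorem, the limit is a coupling with $Z_1-Z_0\in\mathcal Z_0$ almost surely. Lemma~\ref{lem:signs} gives $S\mathcal Z_0\subset\Resp_uQ$.

\medskip\noindent\emph{Step 4: unbounded derivatives.}
For general $F_i$ and $n\geq\max_i|F_i'(0)|$, define $F_{i,n}$ by $F_{i,n}(0)=F_i(0)$ and $F_{i,n}'=\max(-n,\min(n,F_i'))$. These functions are convex and $C^1$, lie above the tangent to $F_i$ at $0$, and converge pointwise to $F_i$. By dominated convergence, the corresponding laws converge in total variation to $\nu_0$ and $\nu_1$. The couplings given by Step~3 therefore form a tight sequence. They are all concentrated on the closed set $\{S(z_1-z_0)\in\Resp_uQ\}$, which does not depend on $n$. Any weak limit point is the required coupling.
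\end{proof}

\section{Proofs on Monotonicity}

The following lemma shows that the directions $\Sigma_\pi e_{ab}$ are approached by actual datasets. It is also used for Theorem~\ref{thm:resilient}.

\begin{lemma}\label{lem:merge}
Let $T\geq0$, let $r\in\mathcal R$ be positive, and assume that $\tau=e_{ab}^\top\Sigma_\pi e_{ab}>0$. Let $D_n^\pm$ consist of $(a,b,\pm r)$ and, for each pair $\{c,d\}$ within a block of $\pi$, of $n$ copies each of $(c,d,r)$ and $(c,d,-r)$. Then
\[
\lim_{n\to\infty}\big(\bar\theta(D_n^+)-\bar\theta(D_n^-)\big)=\frac{2\bar t}{\tau}\,\Sigma_\pi e_{ab}.
\]
Here $\bar t>0$ is defined from $J(t)=t^2/(2\tau)+\Phi(t)-rt$. It is the minimizer of $J$ if $T=0$, and the mean of the density proportional to $\mathrm e^{-J/T}$ if $T>0$.
\end{lemma}

\begin{proof}
Let $v=Se_{ab}$. In the variable $z$, the potential of $D_n^\pm$ is $U^\pm+nW$, where
\[
U^\pm(z)=\tfrac12|z|^2+\Phi(v^\top z)\mp r\,v^\top z,\qquad W(z)=2\sum_{\{c,d\}\text{ within a block}}\Phi\big((Sz)_{cd}\big).
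\]
The function $W$ is convex and nonnegative, depends only on $z_\perp=(I-P_\pi)z$, and vanishes only when $z_\perp=0$.

If $T=0$, the minimizers $z_n$ satisfy $U^\pm(z_n)+nW(z_n)\leq\min_{V_\pi}U^\pm$. They are thus bounded, $W(z_n)\to0$, and they converge to the minimizer of $U^\pm$ on $V_\pi$.

If $T>0$, the probability law on $V_\pi^\perp$ with density proportional to $\mathrm e^{-nW/T}$ converges weakly to the point mass at $0$. The integrals of $\mathrm e^{-U^\pm/T}$ and of $z\,\mathrm e^{-U^\pm/T}$ over $z_\perp+V_\pi$ are bounded continuous functions of $z_\perp$, because $U^\pm(z)\geq\frac12|z|^2-r|v||z|$. So the mean of $z$ converges to the mean of the law on $V_\pi$ with density proportional to $\mathrm e^{-U^\pm/T}$.

Now $|P_\pi v|^2=\tau$. Each $z\in V_\pi$ can be written $z=tP_\pi v/\tau+y$, with $t=v^\top z$ and $y\in V_\pi$ orthogonal to $P_\pi v$. Then $U^\pm(z)=J(\pm t)+\frac12|y|^2$. In both cases, the limit is therefore $\pm\bar tP_\pi v/\tau$, and multiplying by $S$ gives the formula. Finally, $\bar t>0$ because $J'(0)<0$ and $J(t)<J(-t)$ for all $t>0$.
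\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $D\preceq_aD'$. By \eqref{eq:edits}, $\En_D-\En_{D'}$ is a finite sum of functions $g(\theta_{ab})$ with $g'$ bounded and positive. Hence each $q\in Q(D,D')$ is a nonnegative combination of the $e_{ab}$, $b\neq a$. If $h$ satisfies (i), Proposition~\ref{prop:hull} gives
\begin{equation}\label{eq:hNq}
h^\top Nq\geq0\qquad\text{for all }N\in\Resp,\ q\in Q(D,D').
\end{equation}
Together with \eqref{eq:datasets}, this proves the last claim of the theorem, and that (i) implies (iii). Clearly (iv) implies (iii), and (iii) implies (ii).

\medskip\noindent\emph{(ii) implies (i).}
If $e_{ab}^\top\Sigma_\pi e_{ab}=0$, then $\Sigma_\pi e_{ab}=0$. Otherwise, the datasets of Lemma~\ref{lem:merge} satisfy $D_n^-\preceq_aD_n^+$. Applying (ii) and letting $n\to\infty$ gives $h^\top\Sigma_\pi e_{ab}\geq0$.

\medskip\noindent\emph{(i) implies (iv).}
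Let $\rho_0$ and $\rho_1$ be the densities of $h^\top\theta$ under $\mu^T_D$ and $\mu^T_{D'}$. As marginals of positive log-concave densities, they are positive and log-concave, hence bounded and continuous.

Fix $k>0$ and $t\in\R$. Apply Theorem~\ref{thm:transfer} with
\[
\En(\theta)=\En_D(\theta)+\tfrac{Tk}2(h^\top\theta-t)^2,\qquad G=\En_D-\En_{D'},
\]
the directions being all the $e_{cd}$ together with $h$. For a Laplacian $Y$ and $w\geq0$, formula \eqref{eq:sm} gives
\[
h^\top N_{Y+whh^\top}=\frac{h^\top N_Y}{1+w\,h^\top N_Yh}.
\]
So \eqref{eq:hNq} persists for the enlarged set of response matrices. It follows that $m_0(t)\leq m_1(t)$, where $m_j(t)$ is the mean of the density proportional to $s\mapsto\rho_j(s)\mathrm e^{-k(s-t)^2/2}$.

Let $\rho_{j,k}$ be the convolution of $\rho_j$ with $\mathcal N(0,1/k)$. Differentiating under the integral gives $(\log\rho_{j,k})'(t)=k(m_j(t)-t)$. Hence $\rho_{1,k}/\rho_{0,k}$ is nondecreasing. As $k\to\infty$, this ratio converges pointwise to $\rho_1/\rho_0$, which proves (iv).
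\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:good}]
The prior covariance of $\theta$ is $\Sigma=x^\top(\sigma^{-2}I+xLx^\top)^{-1}x=\sigma^2(I+\sigma^2XL)^{-1}X$. For every Laplacian $Y$,
\[
N_Y=(I+\Sigma Y)^{-1}\Sigma=\sigma^2\big(I+\sigma^2X(L+Y)\big)^{-1}X .
\]
Since $\sigma^2(L+Y)$ is a Laplacian and $x$ is good, $e_a^\top N_Ye_{ab}\geq0$. This inequality passes to the closure $\Resp$, which contains every $\Sigma_\pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:resilient}}

Take a shortest sequence of edits from $D$ to $D'$, acting on pairs $(a_k,b_k)$. By \eqref{eq:edits}, each $q\in Q(D,D')$ can be written $\sum_{k=1}^{\Delta(D,D')}s_ke_{a_kb_k}$ with $|s_k|\leq2\rmax$. By Proposition~\ref{prop:hull}, $\|Ne_{ab}\|\leq\max_\pi\|\Sigma_\pi e_{ab}\|$ for all $N\in\Resp$ and all seminorms. Now \eqref{eq:resilient} follows from \eqref{eq:datasets}.

For optimality, assume $L^*>0$, and let $L$ be valid for all root laws with $\rmax=r$. Choose $\pi,a,b$ attaining the maximum in \eqref{eq:resilient}, so that $\tau=e_{ab}^\top\Sigma_\pi e_{ab}>0$. The datasets of Lemma~\ref{lem:merge} differ by one edit. Jensen's inequality gives $\|\bar\theta(D_n^+)-\bar\theta(D_n^-)\|\leq L$, and hence
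\[
L\geq\frac{2\bar t}{\tau}\,\|\Sigma_\pi e_{ab}\| .
\]
Apply this to the root law with mass $1-\varepsilon$ at $0$ and mass $\varepsilon/2$ at each of $\pm r$. Then $\Phi(t)=\log(1-\varepsilon+\varepsilon\cosh rt)\geq0$, and both $\Phi$ and $\Phi'$ tend to $0$ locally uniformly as $\varepsilon\to0$. It follows that $\bar t\to r\tau$. For $T>0$ this is dominated convergence, and for $T=0$ it follows from $\bar t=\tau(r-\Phi'(\bar t))\in[0,r\tau]$. Thus $L\geq L^*$. \qed

\section{Proofs for the Examples}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
(a) The vector \eqref{eq:blocks} has zero sum and is largest at the coordinate $a$. Condition (i) thus holds for $h=e_a$, $h=e_{ac}$ and $h=\pm\mathbf 1$. By Theorem~\ref{thm:monotone}, the displacement $\delta=\Theta'-\Theta$ satisfies $\delta_a\geq0$, $\delta_a\geq\delta_c$ for all $c$, and $\sum_c\delta_c=0$.

Let $D\neq D'$, so that $G=\En_D-\En_{D'}$ satisfies $\partial_aG>0$ everywhere. If $\E\delta_a=0$, the relations above force $\delta=0$ almost surely. For $T=0$, this means that $\nabla G$ vanishes at the MAP. For $T>0$, it means that $G$ is constant. Both are impossible, so the mean increases strictly. This settles the case $T=0$.

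For $T>0$, the ratio $\rho_1/\rho_0$ of the densities of $\theta_a$ is then nondecreasing and not constant. For every $t$, its $\rho_0$-average over $(-\infty,t]$ is strictly smaller than its $\rho_0$-average over $(t,\infty)$, and is therefore less than $1$. The distribution function thus decreases strictly at every point, and all quantiles increase strictly.

\medskip\noindent(b) The vector \eqref{eq:blocks} has $\ell_p$ norm at most $2^{1/p}\sigma^2$. Apply Theorem~\ref{thm:resilient}.

\medskip\noindent(c) Write $r=\rmax$. We use two facts about $\Theta\sim\mu^T_D$. First, the gradient of the potential has mean zero, so that
\begin{equation}\label{eq:meanid}
\bar\theta_c=\sigma^2\sum_{(c,d,s)\in D}\big(s-\E\,\Phi'(\Theta_{cd})\big),
\end{equation}
where the comparisons involving $c$ are written with $c$ first. Second, under a density $\mathrm e^{-W}$ with $\nabla^2W\succeq\kappa I$, the variance of $h^\top\theta$ is at most $|h|^2/\kappa$ \citep{bl}. Thus $\operatorname{Var}\Theta_{cd}\leq2\sigma^2T$ for every dataset. By Chebyshev's inequality, $\E\,\Phi'(\Theta_{cd})\to\pm r$ when $\bar\theta_{cd}\to\pm\infty$, and $r-\E\,\Phi'(\Theta_{cd})$ stays bounded away from $0$ when $\bar\theta_{cd}$ stays bounded above.

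Take alternatives $a,b,c_1,\dots,c_n,d_1,\dots,d_n$, and start from the comparisons $(c_i,d_j,r)$ for all $i,j$. Then $\bar\theta_a=\bar\theta_b=0$. By symmetry and \eqref{eq:meanid},
\[
\bar\theta_{c_i}=-\bar\theta_{d_j}=t_n,\qquad t_n=n\sigma^2\big(r-\E\,\Phi'(\Theta_{c_1d_1})\big).
\]
Along a subsequence where $t_n$ is bounded above, the right-hand side would tend to $+\infty$. Hence $t_n\to\infty$.

Fix $k$. For $n\geq k$, form $D^\pm$ by adding $(a,c_i,r)$ and $(b,d_i,-r)$ for $i\leq k$, as well as $(a,b,\pm r)$. No pair is compared twice, and $\Delta(D^-,D^+)=1$. By part (b), these additions move each mean by at most $2r\sigma^2(2k+1)$. So $\bar\theta_{ac_i}(D^\pm)\to-\infty$ as $n\to\infty$. By symmetry and \eqref{eq:meanid},
\[
\bar\theta_a(D^\pm)=-\bar\theta_b(D^\pm)=\sigma^2\big(2kr\pm r-\E_{D^\pm}\Phi'(\Theta_{ab})\big)+o(1).
\]
In particular, $\bar\theta_{ab}(D^\pm)\geq4(k-1)r\sigma^2+o(1)$. Letting $n\to\infty$ and then $k\to\infty$, both expectations $\E_{D^\pm}\Phi'(\Theta_{ab})$ tend to $r$. The coordinates $a$ and $b$ of $\bar\theta(D^+)-\bar\theta(D^-)$ therefore tend to $2r\sigma^2$ and $-2r\sigma^2$. By Jensen's inequality, any constant valid for all $A$ is at least $2^{1+1/p}r\sigma^2$.
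\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classification}]
Assume (b). Non-degeneracy gives $|\ell_r'|\leq\omega$, so each $\ell_r'$ is uniformly continuous. The derivatives in \eqref{eq:edits} become $\ell_r'-\ell_{r'}'$, $-\ell_r'$ and $\ell_r'$. All three are bounded by $\omega$, and the first is nonnegative when $r'>r$. Theorem~\ref{thm:transfer}, Proposition~\ref{prop:hull} and \eqref{eq:blocks} now give the final claims, exactly as for GBT losses. Their case $T=0$ is (a).

Conversely, assume (a). We first show that a MAP score difference can be placed in any interval $J=(t-\varepsilon,t+\varepsilon)$. Choose $r,s$ with $\ell_r'(t)<0<\ell_s'(t)$. Some positive combination of $\ell_r'$ and $\ell_s'$ vanishes at $t$. By strict convexity, it is negative at $t-\varepsilon$ and positive at $t+\varepsilon$. These two signs persist for nearby rational coefficients. So there are positive integers $j,k$ such that $F=j\ell_r+k\ell_s$ satisfies $F'(t-\varepsilon)<0<F'(t+\varepsilon)$.

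Given $r_0\in\mathcal R$, compare only $a$ and $b$: take $nj$ comparisons of value $r$, $nk$ of value $s$, and one of value $r_0$. The MAP is $\frac12t_ne_{ab}$, where $t_n$ minimizes
\[
y\mapsto\frac{y^2}{4\sigma^2}+nF(y)+\ell_{r_0}(y).
\]
For large $n$, we have $t_n\in J$.

Suppose that $\ell_{r_0}'(t)<\ell_{r_1}'(t)$ for some $r_0<r_1$, and take $\varepsilon$ so small that this inequality holds on $J$. Raising $r_0$ to $r_1$ makes the derivative of the objective positive at $t_n$. This strictly lowers the score of $a$, contrary to (a). Hence $r\mapsto\ell_r'(t)$ is nonincreasing.

Finally, let $L$ be a Euclidean resilience constant, and fix $r$ and $t$. By the construction above, there is a dataset involving only $b$ and a third alternative whose MAP has $\theta_a=0$ and $\theta_b\leq-t-2L$. Add the comparison $(a,b,r)$. The new MAP $\theta'$ satisfies $|\theta_a'|\leq L$ and $\theta_{ab}'\geq t$. Its first-order condition at $a$ gives
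\[
\ell_r'(t)\leq\ell_r'(\theta_{ab}')=-\theta_a'/\sigma^2\leq L/\sigma^2 .
\]
Since $\ell_r'(t)=-\ell_{-r}'(-t)$, we conclude that $\omega\leq2L/\sigma^2$.
\end{proof}

\end{document}
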